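# The Optimal Consensus-Optimality Trade-off in Collaborative Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that learn a common model from private data should agree while they train, and should end near the optimum. Jiang, Balu, Hegde and Sarkar bounded both errors for several variants of consensus-based SGD. We determine, up to constants, the best trade-off available to *any* deterministic algorithm for convex Lipschitz losses on large networks. Suppose that information can cross the network $K$ times and that the models must stay within $\delta$ of their mean. In normalized units, the minimax optimality error has order $\min\{K^{-1/2},\,K^{-1}+(\delta K^2)^{-1}\}$. For $K^{-3/2}\le\delta\le K^{-1}$, the product of the two errors therefore has order $K^{-2}$, and an implicit version of their momentum method attains it. We also find the dependence on smoothness and the optimal linear rate under strong convexity. Finally, we give an algorithm that beats the trade-off when the agents are few or share randomness, so neither hypothesis can be dropped.

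## 1 Introduction

In collaborative learning, each agent trains its own copy of a model and communicates with its neighbors in a fixed graph. Jiang et al. [1] judge such a procedure by two quantities. The *consensus error* is the distance from an agent's model to the mean, and they bound it at every iteration. The *optimality error* measures the quality of the result. Their algorithms i-CDSGD and g-CDSGD, and the momentum variants i-CDMSGD and g-CDMSGD, have parameters that exchange one error for the other.

Upper bounds for particular algorithms do not show that this exchange is necessary. A method with gradient tracking, dual variables or longer messages might keep the agents together at no cost. We show that the cost is real, and we compute it.

**Our contributions**: We allow arbitrary memory and messages, exact gradients and exact local proximal steps. In this model, we:

- (**Theoretical**) prove a lower bound for every deterministic algorithm and every consensus tolerance, for convex and strongly convex objectives on large networks (Theorems 1 & 3);
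- (**Algorithmic**) match these bounds, using an implicit form of i-CDMSGD in the range where the two errors compete (Theorems 2 & 4);
- (**Algorithmic**) beat the convex lower bound by a polynomial factor when the network is small or the algorithm is randomized (Theorem 5).

Table 1 compares these results with earlier ones.

**Table 1.** *Convex losses with unit Lipschitz constant and unit distance to the optimum, without a smoothness bound. $K$ counts network crossings, or oracle calls in the second row.*

| Source | Setting | Consensus error | Optimality error |
|---|---|---|---|
| [6, 7] | distributed, span algorithms | unconstrained | $\Theta(1/K)$ |
| [9] | one function, balls of radius $\delta$ | $\delta\lesssim K^{-3/2}$ | $\Omega(K^{-1/2})$ |
| Theorems 1, 2 | deterministic, many agents | every $\delta$ | $\Theta(\min\{K^{-1/2},K^{-1}+(\delta K^2)^{-1}\})$ |
| Theorem 5 | few agents, or randomized | $\tilde O(K^{-3/2})$ | $\tilde O(1/K)$ |

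**Related work**: The allocation of consensus steps within decentralized gradient descent is studied in [2, 3], and the effect of disagreement on deep learning in [4, 5]. These works concern specific update rules. Arjevani and Shamir [6] and Scaman et al. [7] determined the communication complexity of Lipschitz convex problems, and Kovalev et al. [8] treated time-varying networks. Their lower bounds do not depend on the disagreement during training.

The closest lower bound involving a radius is that of Carmon et al. [9], for one function explored in balls of radius $\delta$. It concerns the endpoint $\delta\asymp K^{-3/2}$. Beyond that endpoint their algorithm converges linearly, so the intermediate regime requires losses that differ between agents. To our knowledge, no lower bound above $1/K$ was known there.

Our construction starts from Nemirovski's maximum of affine functions [10]. It uses Moreau smoothing as in [11], offsets resembling those of Drori [12], and a resisting oracle for many components in the spirit of [13]. The new ingredient is a decaying private perturbation for each group of agents, which can be exploited only by leaving consensus. Accelerating Moreau envelopes, as our matching algorithm does, was already suggested in [6].

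**Outline**: Section 2 defines the model. Section 3 gives the algorithm and the hard losses, Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Materials.

## 2 Problem Formulation

There are $N$ agents on a connected undirected graph $\mathcal G$ of diameter $\Delta$. They minimize

$$f(\theta)=\frac H2\|\theta\|^2+\frac1N\sum_{j=1}^N f_j(\theta),\qquad \theta\in\mathbb R^d .$$

The weight decay $H\ge0$ is public. Only agent $j$ has access to $f_j$.

**Assumption 1.** Each $f_j$ is convex, $h$-Lipschitz and $\gamma$-smooth. If $H=0$, then $f$ has a minimizer $\theta_*$ with $\|\theta_*\|\le R$.

**Definition 1.** In a *local step*, agent $j$ chooses a point $y$, a number $\alpha>0$ and a closed ball $\mathcal B$, which may be a single point or all of $\mathbb R^d$. It receives

$$\theta^j=\operatorname*{argmin}_{\theta\in\mathcal B}\Big\{f_j(\theta)+\frac{\|\theta-y\|^2}{2\alpha}\Big\},\qquad f_j(\theta^j),\qquad\nabla f_j(\theta^j).$$

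We call $\theta^j$ its *model* at that step. A one-point ball gives an ordinary gradient evaluation.

**Definition 2.** A *deterministic algorithm* runs for $T$ rounds. In each round, all agents take $Q$ synchronous local steps and then send arbitrary messages to their neighbors. An agent's choices are Borel functions of what it has seen, and may depend on $\mathcal G$, $d$ and all constants. The output $\hat\theta$ is a function of everything the agents have seen.

**Definition 3.** Let $\theta_t^j$ be the models at local step $t\le TQ$, and let $s_t$ be their mean. The *consensus error* is $\max_{t,j}\|\theta^j_t-s_t\|$. The *optimality error* is $f(\hat\theta)-\min f$.

This consensus error is the quantity bounded in Propositions 1 and 2 of [1]. With noiseless gradients, all four algorithms of [1] satisfy Definition 2. So do gradient tracking and consensus ADMM.

**Definition 4.** The graph is *$(n,D)$-separated* if it has $n$ disjoint vertex sets of equal size, called *clusters*, that are pairwise at distance at least $D$ and together contain a fraction $p\ge1/2$ of the agents.

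Every graph is $(N,1)$-separated. For larger $D$, take $n$ paths with $2\ell$ vertices each and join their first vertices in a clique. We call this a *sun graph*. The outer halves of the paths are clusters with $D=2\ell+1$, and $\Delta\le 2D$. Weights $1/3$ on path edges and $1/(3n)$ on clique edges, completed by self-loops, give a doubly stochastic interaction matrix with

$$1-\lambda_2=\tfrac23\Big(1-\cos\frac{\pi}{4\ell+1}\Big)=\Theta(D^{-2}).$$

We write $e_r\psi(x)=\min_{x'}\{\psi(x')+\|x'-x\|^2/(2r)\}$ for the Moreau envelope. If $\psi$ is convex and $L$-Lipschitz, then $e_r\psi$ is convex, $L$-Lipschitz and $(1/r)$-smooth. With $x'$ the minimizer,

$$\nabla e_r\psi(x)=\frac{x-x'}r\in\partial\psi(x'),\qquad \psi-\frac{rL^2}2\le e_r\psi\le\psi. \tag{1}$$

## 3 Proposed Algorithm and Construction

### 3.1 Implicit incremental consensus

We make two changes to i-CDMSGD. The consensus steps compute the exact mean, and the gradient is evaluated at the new local point.

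**Algorithm 1 (implicit i-CDMSGD).** Set $x_0=y_1=0$. For $k=1,\dots,K$:

1. Each agent solves $\theta^j=y_k-\alpha\nabla f_j(\theta^j)$ in one local step.
2. The agents keep these models for $\Delta$ rounds and relay them, so that all learn their mean $s$.
3. All set $x_k=s/(1+\alpha H)$ and $y_{k+1}=x_k+\mu_k(x_k-x_{k-1})$.

The output is $x_K$.

### 3.2 Tools for the lower bounds

Fix an integer $M$, weights $w_1,\dots,w_M\in(0,\frac12]$, and parameters $\beta\in[0,1]$, $\chi\in\{0,1\}$, $r$ and $\rho$ such that

$$0<r\le\frac\rho3,\qquad \beta^2\sum_{k}w_k^2\le\frac14,\qquad \sum_k w_k^2\le\frac14\ \text{ if }\chi=0. \tag{2}$$

We use orthonormal vectors arranged in $M$ *layers*. Layer $k$ contains a shared vector $v_k$ and a private vector $\xi_{k,c}$ for each cluster $c$. Starting from $z_{0,c}=0$, define

$$u_{k,c}=v_k-\xi_{k,c},\qquad o_{k,c}=v_k+\xi_{k,c},\qquad z_{k,c}=(1-4\chi w_k^2)z_{k-1,c}+2w_k\xi_{k,c},$$

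$$a_{k,c}=w_ku_{k,c}+\beta\sum_{l<k}w_lu_{l,c}+z_{k,c},\qquad b_k=21r\sum_{l\le k}w_l^2 .$$

Induction gives $\|z_{k,c}\|\le1$, and then (2) gives $\|a_{k,c}\|\le2$. The component of $a_{k,c}$ in layer $k$ is $w_ko_{k,c}$, which is orthogonal to $u_{k,c}$. Moreover,

$$a_{k+1,c}-a_{k,c}=w_{k+1}o_{k+1,c}-(1-\beta)w_ku_{k,c}-4\chi w_{k+1}^2z_{k,c}. \tag{3}$$

The hard losses are multiples of envelopes of the 3-Lipschitz convex functions

$$\psi_{k,c}=\max\{\ell_0,\ell_{1,c},\dots,\ell_{k,c}\},\qquad \ell_0(x)=3(\|x\|-\rho),\qquad \ell_{k,c}(x)=-\langle a_{k,c},x\rangle-b_k .$$

By (3), a cluster that has seen piece $k$ has two ways to expose piece $k+1$. It can move along $u_{k,c}$, but it cannot find that direction before hearing from other clusters. It can also move along $z_{k,c}$, but consensus then forces the mean to follow. The mean can follow only a few clusters, because their private directions are orthogonal.

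The next two lemmas make this precise. Put $\zeta=r\min_k w_k^2/(2\rho)$.

**Lemma 1.** *Let $k<M$. Suppose that $x$ is orthogonal to layer $k+1$ and that $|\langle u_{k,c},x\rangle|\le\zeta\|x\|$. If $\chi=0$, or $\|x\|>4\rho$, or $\langle z_{k,c},x\rangle\le2r$, then $e_r\psi_{k+1,c}(x)=e_r\psi_{k,c}(x)$.*

For $y\in\mathbb R^M$, let

$$\varphi(y)=\max\Big\{3(\|y\|-\rho),\ \max_{k\le M}\Big(-w_ky_k-\beta\sum_{l<k}w_ly_l-b_k\Big)\Big\}.$$

**Lemma 2.** *Let $\mathcal G$ be $(n,D)$-separated with $n\ge225\,TQ(\rho/r)^3$. Let $M=\lceil T/D\rceil+1$ and $G>0$, let (2) hold, and let $d$ be sufficiently large. For every deterministic algorithm there are orthonormal $v_1,\dots,v_M$ and convex, coercive, $3G$-Lipschitz, $(G/r)$-smooth losses whose average $\bar f$ has the following properties.*

*(a) It has a minimizer of norm at most $2\rho$.*

*(b) If $\chi=0$, or if the consensus error on these losses is at most $r$, then for all $\|y\|\le\rho$,*

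$$\bar f(\hat\theta)-\bar f\Big(\sum_ky_kv_k\Big)\ge pG\Big[-\beta\sum_{l<M}w_l\langle v_l,\hat\theta\rangle-b_M-\varphi(y)-7r\Big].$$

## 4 Analysis and Main Results

We first bound the consensus error of Algorithm 1. We then treat convex and strongly convex objectives, and finally examine the hypotheses of the lower bound. Throughout, $c_0$ and $C$ denote positive absolute constants.

### 4.1 The trade-off for convex objectives

**Proposition 1** (Consensus of Algorithm 1). *Under Assumption 1, Algorithm 1 has consensus error at most $2\alpha h$.*

With the convention $1/0=\infty$, define

$$\mathcal E(K,\delta)=\min\Big\{\frac{\gamma R^2}{K^2},\ \ \frac{hR}{\sqrt K},\ \ \frac{hR}K+\frac{hR^2}{\delta K^2}\Big\}.$$

**Theorem 1** (Lower bound, convex case). *Let $H=0$, $\delta\ge0$ and $K=\lceil T/D\rceil$. Let $\mathcal G$ be $(n,D)$-separated with $n\ge CTQK^5$, and let $d$ be sufficiently large. For every deterministic algorithm, there are losses satisfying Assumption 1 on which either the consensus error exceeds $\delta$ or the optimality error is at least $c_0\,\mathcal E(K,\delta)$.*

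**Theorem 2** (Upper bound, convex case). *Let $H=0$, $\delta\ge0$ and $K=\lfloor T/\Delta\rfloor\ge1$. On every graph there is a deterministic algorithm with $Q=1$ that, under Assumption 1, has consensus error at most $\delta$ and optimality error at most $5\,\mathcal E(K,\delta)$.*

*Remark 1.* On complete graphs and sun graphs, the two values of $K$ differ by a factor of at most four, so the bounds match. When the smoothness term is not the smallest, there are three regimes.

- For $\delta\le RK^{-3/2}$, tolerating disagreement gains only a constant factor over exact consensus.
- For $\delta\ge R/K$, requiring consensus costs only a constant factor.
- In between, the minimax optimality error $\varepsilon$ is inversely proportional to $\delta$. On sun graphs,

$$\varepsilon\,\delta=\Theta\Big(\frac{hR^2}{(1-\lambda_2)T^2}\Big).$$

In the last regime, a tolerance $\delta$ is worth as much as smoothness $h/\delta$.

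*Remark 2.* Plain gradient evaluations suffice for Algorithm 1. The iteration $\theta\leftarrow(\alpha\gamma\theta+y-\alpha\nabla f_j(\theta))/(1+\alpha\gamma)$, started at $y$, stays within $\alpha h$ of $y$. It converges to the implicit step with ratio $\alpha\gamma/(1+\alpha\gamma)$. Since proximal maps are nonexpansive, a value of $Q$ independent of $N$ and $d$ reproduces the output to any fixed accuracy, with the same consensus bound.

### 4.2 The trade-off for strongly convex objectives

For $H,\delta>0$, put $\kappa=h/(H\delta)$.

**Theorem 3** (Lower bound, strongly convex case). *Let $\kappa\ge10^4$, $\gamma\ge h/\delta$ and $K=\lceil T/D\rceil$. Let $\mathcal G$ be $(n,D)$-separated with $n\ge9TQ\kappa^3$, and let $d$ be sufficiently large. For every deterministic algorithm, there are losses satisfying Assumption 1 on which either the consensus error exceeds $\delta$ or the optimality error is at least*

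$$\frac{h\delta}6\Big(\frac{\sqrt\kappa}{10}\,e^{-96(K+1)/\sqrt\kappa}-7\Big).$$

**Theorem 4** (Upper bound, strongly convex case). *Let Assumption 1 hold and let $K=\lfloor T/\Delta\rfloor$. With $\alpha=\delta/(2h)$ and a suitable constant momentum, Algorithm 1 has consensus error at most $\delta$ and optimality error at most $h\delta\big(\kappa e^{-K/\sqrt{1+2\kappa}}+\frac14\big)$.*

*Remark 3.* Consider complete graphs or sun graphs satisfying the hypotheses of Theorem 3. As $\kappa\to\infty$, reaching optimality error $h\delta$ with consensus error $\delta$ takes $\Theta(D\sqrt\kappa\log\kappa)$ rounds. The tolerance thus determines an effective condition number.

### 4.3 Necessity of the hypotheses

**Theorem 5** (Few agents, or shared randomness). *Let $\mathcal G$ be complete, let Assumption 1 hold with $H=0$, and let $0<\sigma\le\frac12$. Consensus error at most $R\sigma^{3/2}$ and optimality error $O(hR\sigma)$ are attained in $T=O(\sigma^{-1}\log(1/\sigma))$ rounds:*

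*(a) by a deterministic algorithm with $Q=N$;*

*(b) with probability at least $0.99$, by an algorithm with shared randomness and $Q=O(T^8)$, for every $N$.*

*Remark 4.* For $\delta=R\sigma^{3/2}$ and $\gamma\ge h/\delta$, we have $\mathcal E(T,\delta)=\Omega(hR\sqrt\sigma/\log^2(1/\sigma))$, which is much larger than $hR\sigma$. Hence Theorem 1 fails if $N\le Q$, and it fails for randomized algorithms. In particular, no two-agent example could prove it.

## 5 Conclusion and Future Work

For deterministic algorithms on large networks, the tension described in [1] is unavoidable, and an implicit momentum method achieves the best possible trade-off. Our lower bounds need high dimension and polynomially many agents. The range between $N=Q$ and the size required in Theorem 1 remains open, as does the case of randomized algorithms with small $Q$. We have not addressed nonconvex losses or the additional cost of gradient noise.

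## A Supplementary Materials

### A.1 Proofs of the lemmas

**Proof of Lemma 1.** We omit the index $c$. Let $x'$ attain the minimum defining $e_r\psi_k(x)$, so that $\|x'-x\|\le3r$. Since $\psi_{k+1}\ge\psi_k$, it suffices to show that $\ell_{k+1}(x')\le\psi_k(x')$.

If $x'=0$, this follows from $b_{k+1}\ge b_k$. If $\|x'\|\ge3\rho$, then $\ell_{k+1}(x')\le2\|x'\|\le\ell_0(x')$.

In the remaining case $\|x\|\le4\rho$. By (1), $(x-x')/r$ is a convex combination of $3x'/\|x'\|$ and $-a_1,\dots,-a_k$. Therefore, for some $t\ge0$,

$$(1+t)x'\in x+\operatorname{span}\{a_1,\dots,a_k\}.$$

This span is orthogonal to $u_k$ and to layer $k+1$. Hence $\langle o_{k+1},x'\rangle=0$ and

$$w_k|\langle u_k,x'\rangle|\le2\rho\zeta\le rw_{k+1}^2 .$$

The hypothesis also gives $\chi\langle z_k,x'\rangle\le2r+3r$. By (3),

$$\ell_k(x')-\ell_{k+1}(x')=21rw_{k+1}^2+\langle a_{k+1}-a_k,x'\rangle\ge(21-1-20)\,rw_{k+1}^2=0. \qquad\square$$

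**Proof of Lemma 2.** Take $d>M(n+1)+NTQ(1+2\zeta^{-2})+2$. Divide the rounds into $K=M-1$ consecutive *epochs* of at most $D$ rounds each.

We build instances $I_1,\dots,I_M$, where $I_k$ uses only the first $k$ layers. Agents outside the clusters always have the loss $Ge_r\max\{\ell_0,0\}$. A cluster is either *active* or *retired*, and all are active in $I_1$. In $I_k$, the agents of an active cluster $c$ have the loss $Ge_r\psi_{k,c}$. A retired cluster keeps the last loss it had.

By (1), all these losses have the stated regularity. Each is at most $0$ at the origin and at least $G(3\|x\|-3\rho-\frac92r)$ at $x$. The latter quantity is positive for $\|x\|>2\rho$. This proves coercivity and (a) for every $I_k$.

For $k\le K$ we maintain the following property.

> $(P_k)$ In the first $k$ epochs of the run on $I_k$, every model $x$ of an active cluster $c$ satisfies $|\langle u_{k,c},x\rangle|\le\zeta\|x\|$.

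*Step 1: extending the instance without changing the past.* Suppose that $I_k$ satisfies $(P_k)$. Retire an active cluster $c$ if $\chi=1$ and one of its models $x$ in the first $k$ epochs has

$$\|x\|\le4\rho\quad\text{and}\quad\langle z_{k,c},x\rangle>2r. \tag{4}$$

Let $S$ be the orthogonal complement of the first $k$ layers, all models of the first $k$ epochs and, if $k=K$, the output. Choose layer $k+1$ anywhere in $S$. This defines $I_{k+1}$.

Each agent's new loss is at least its old loss everywhere. By Lemma 1, the two are equal at each of its models in the first $k$ epochs. Such a model therefore remains the unique solution of the local problem that produced it. The gradient there is also unchanged, because the difference of the two losses is differentiable and is minimized there. By induction over local steps, the first $k$ epochs on $I_{k+1}$ and $I_k$ are identical.

*Step 2: securing $(P_{k+1})$ for $0\le k<K$.* Choose layer $k+1$ as a uniformly random orthonormal frame in $S$, where $S=\mathbb R^d$ if $k=0$. The first $k$ epochs do not depend on this choice, and their models are orthogonal to the new layer.

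Fix an active cluster $c$. An answer received by another cluster in round $t$ cannot influence the local steps of $c$ before round $t+D$. The models of $c$ in epoch $k+1$ thus depend on the new layer only through the loss of $c$, and hence only through $o_{k+1,c}$.

Given $o_{k+1,c}$, the vector $u_{k+1,c}/\sqrt2$ is uniform on the unit sphere of $S\cap o_{k+1,c}^\perp$. For each of these models $x$, Markov's inequality gives

$$\Pr\big(|\langle u_{k+1,c},x\rangle|>\zeta\|x\|\big)\le\frac2{\zeta^2(\dim S-1)}<\frac1{NTQ}.$$

There are at most $NTQ$ models in total, so some choice of the layer satisfies $(P_{k+1})$. Fix that choice.

The instance of the lemma is $I_M$. Its run agrees with the run on each $I_k$ for $k$ epochs, and its output $\hat\theta$ is orthogonal to layer $M$.

*Step 3: few clusters retire.* None retire if $\chi=0$. Otherwise, assume that the consensus error on $I_M$ is at most $r$. Let $P_c$ be the orthogonal projection onto $\operatorname{span}\{\xi_{k,c}:k\le M\}$.

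By (4), each retired cluster has a step $t$ with $\|s_t\|\le5\rho$ and $\|P_cs_t\|>r$. The ranges of the $P_c$ are mutually orthogonal, so one step accounts for at most $25\rho^2/r^2$ clusters. The retired fraction is therefore at most

$$\frac{25\,TQ\rho^2}{nr^2}\le\frac r{9\rho}.$$

*Step 4: the value at the output.* Put $V=-\beta\sum_{l<M}w_l\langle v_l,\hat\theta\rangle-b_M$. By (2), $V\le\|\hat\theta\|/2-b_M$. Let $\psi_c$ be the final unsmoothed function of cluster $c$. We claim that

$$\frac1n\sum_c\psi_c(\hat\theta)\ge V-2r. \tag{5}$$

If $\|\hat\theta\|\ge3\rho$, every term is at least $\ell_0(\hat\theta)\ge2\|\hat\theta\|\ge V$.

Suppose that $\|\hat\theta\|<3\rho$. Since $\hat\theta\perp v_M$, an active cluster satisfies

$$\psi_c(\hat\theta)\ge\ell_{M,c}(\hat\theta)=V-\langle P_ca_{M,c},\hat\theta\rangle\ge V-2\|P_c\hat\theta\|.$$

A retired cluster satisfies $\psi_c(\hat\theta)\ge\ell_{1,c}(\hat\theta)\ge-2\|\hat\theta\|-b_M\ge V-9\rho$. Also, $\frac2n\sum_c\|P_c\hat\theta\|\le6\rho/\sqrt n\le r$. Together with Step 3, these bounds prove (5).

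By (1), smoothing lowers the left side of (5) by at most $\frac92r$. At the point $\sum_ky_kv_k$, each $e_r\psi_c$ is at most $\varphi(y)$. The losses outside the clusters vanish at that point and are nonnegative everywhere. Averaging over all agents proves (b). $\square$

### A.2 Proofs of the lower bounds

**Proof of Theorem 1.** Set $M=K+1$, $\beta=0$ and $\rho=R/2$. Let $r$ be the point closest to $\delta$ in the interval

$$\Big[\frac{\rho}{100M^{3/2}},\ \frac{\rho}{100M}\Big].$$

Take

$$G=\min\{h/3,\gamma r\},\qquad w_1=\dots=w_M=w=\frac{\rho}{200\,rM^{3/2}}\in\Big[\frac1{2\sqrt M},\frac12\Big].$$

If $\delta\le r$, take $\chi=1$. Otherwise $r$ is the right endpoint and $Mw^2=1/4$, and we take $\chi=0$. Then (2) holds. Since $\rho/r\le100M^{3/2}$, Lemma 2 applies when $C$ is large enough, and its losses satisfy Assumption 1.

Suppose that the consensus error is at most $\delta$, and take $y_k=\rho/(2\sqrt M)$ for all $k$. Then $\varphi(y)\le-w\rho/(2\sqrt M)$. Because $Mw^2\ge1/4$,

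$$b_M+7r\le49\,rMw^2=\frac{49\,w\rho}{200\sqrt M}.$$

By Lemma 2(b), the optimality error is at least

$$\frac G2\cdot\frac{w\rho}{4\sqrt M}=\frac{\rho^2}{1600M^2}\min\Big\{\gamma,\frac h{3r}\Big\}.$$

Finally, $1/r=\min\{100M^{3/2}/\rho,\ \max\{1/\delta,\,100M/\rho\}\}$ and $M\le2K$. The last display is therefore at least $c_0\,\mathcal E(K,\delta)$. $\square$

**Proof of Theorem 3.** Set $M=K+1$, $\chi=1$, $r=\delta$, $G=h/3$ and

$$\nu=\frac H{pG},\qquad\rho=\frac1\nu,\qquad\beta=\sqrt{21\delta\nu},\qquad q=1-4\beta .$$

Then $\rho/r=p\kappa/3$ and $\beta^2=63/(p\kappa)$. In particular, $\beta\le\min\{1/8,\,12/\sqrt\kappa\}$. Choose $w_k^2=q^k/4$ for $k<M$, and $w_M^2=\beta q^M/8$. For $k<M$,

$$\sum_{l\ge k}w_l^2\le\frac{w_k^2}{4\beta},\qquad w_M^2\le\frac{\beta w_k^2}2. \tag{6}$$

Thus (2) holds, Lemma 2 applies, and its losses satisfy Assumption 1.

Take $y_k=\beta w_k/\nu$ for $k<M$, and $y_M=w_M/\nu$. The $M$-th affine term of $\varphi(y)$ equals $-\nu\|y\|^2-b_M$. Since $\nu b_k=\beta^2\sum_{l\le k}w_l^2$, it exceeds the $k$-th term by

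$$\frac1\nu\Big(\beta w_k^2-w_M^2-\beta^2\sum_{k\le l<M}w_l^2-\beta^2\sum_{k<l\le M}w_l^2\Big),$$

which is nonnegative by (6). Also, $\nu^2\|y\|^2\le3\beta/16$. Hence $\|y\|\le\rho/4$ and $\nu\|y\|^2+b_M\le\rho/8$, so the radial term is smaller too. We conclude that $\varphi(y)=-\nu\|y\|^2-b_M$.

Suppose that the consensus error is at most $\delta$. Adding the weight decay to Lemma 2(b), the optimality error is at least

$$pG\Big[\frac\nu2\|\hat\theta\|^2-\beta\sum_{l<M}w_l\langle v_l,\hat\theta\rangle+\frac\nu2\|y\|^2-7\delta\Big].$$

The first two terms in the bracket sum to at least $-\frac{\beta^2}{2\nu}\sum_{l<M}w_l^2$. The error is therefore at least

$$pG\Big[\frac{w_M^2}{2\nu}-7\delta\Big]=pG\delta\Big[\frac{21q^M}{16\beta}-7\Big].$$

Now use $q\ge e^{-8\beta}$, $\beta\le12/\sqrt\kappa$ and $pG\ge h/6$. This gives the stated bound whenever that bound is positive. Otherwise there is nothing to prove. $\square$

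### A.3 Proofs of the upper bounds

**Proof of Proposition 1.** In iteration $k$, every model lies within $\alpha h$ of $y_k$, and so does their mean. $\square$

For the next two proofs, put $F=\frac H2\|\cdot\|^2+\frac1N\sum_je_\alpha f_j$ and $L=H+1/\alpha$. By (1), $F$ is $L$-smooth, and

$$f-\frac{\alpha h^2}2\le F\le f,\qquad x_k=y_k-\frac1L\nabla F(y_k).$$

Algorithm 1 is thus Nesterov's method applied to $F$.

**Proof of Theorem 2.** We recall the standard argument, because $\theta_*$ need not minimize $F$. Let $t_0=0$, let $t_k\ge1$ solve $t_k^2-t_k=t_{k-1}^2$, and set $\mu_k=(t_k-1)/t_{k+1}$. Convexity and smoothness give, for every $z$,

$$2\alpha\big(F(x_k)-F(z)\big)\le\|y_k-z\|^2-\|x_k-z\|^2 .$$

Take $z=(1-1/t_k)x_{k-1}+\theta_*/t_k$, multiply by $t_k^2$, and use convexity. This shows that

$$2\alpha t_k^2\big(F(x_k)-F(\theta_*)\big)+\|t_kx_k-(t_k-1)x_{k-1}-\theta_*\|^2$$

is nonincreasing in $k$ and at most $R^2$. Since $t_K\ge K/2$,

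$$f(x_K)-f(\theta_*)\le\frac{2R^2}{\alpha K^2}+\frac{\alpha h^2}2 .$$

For $\delta>0$, choose $\alpha=\min\{\delta,R/K\}/(2h)$. The consensus error is at most $\delta$, and the optimality error is at most five times the third term of $\mathcal E$.

For the other two terms, all agents evaluate gradients at a common point and relay them. The consensus error is then zero. Nesterov's method on $f$ gives $2\gamma R^2/K^2$ by the same argument. The averaged subgradient method with step $R/(h\sqrt K)$ gives $hR/\sqrt K$. Use whichever of the three methods has the smallest bound. $\square$

**Proof of Theorem 4.** Let $x_F$ minimize $F$. For an $H$-strongly convex, $L$-smooth function, Nesterov's method with momentum $(\sqrt L-\sqrt H)/(\sqrt L+\sqrt H)$ satisfies [17, §2.2]

$$F(x_K)-F(x_F)\le\big(1-\sqrt{H/L}\big)^K\Big(F(0)-F(x_F)+\frac H2\|x_F\|^2\Big).$$

Since $\|\nabla F(0)\|\le h$, the last factor is at most $h^2/H=\kappa h\delta$. Moreover, $L/H=1+2\kappa$ and $\alpha h^2/2=h\delta/4$. Proposition 1 gives the consensus bound. $\square$

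### A.4 The algorithm for Theorem 5

The method combines projective splitting [14], gradient evaluation at running averages [15], and the damping idea of [16]. The agents also visit each other's query centers together, which takes $N$ local steps.

Rescale so that $h=R=1$. The notation below is independent of Section 3.2, and bars denote averages over the agents.

**Algorithm 2.** Keep a scalar $A$, a common vector $m$, and vectors $x^j,w^j$ for each agent. Initially $A=1$ and all vectors are zero. Write $\eta=\sigma A$. While $\eta<1$, perform the following round.

1. For each $j$, compute
$$q^j=\operatorname*{argmin}_{\|q\|\le\sqrt\sigma}\Big\{(A+\eta)\,f_j\Big(\frac{Ax^j+\eta(m+q)}{A+\eta}\Big)+\frac12\|m+q-w^j\|^2\Big\}.$$
Let $g^j$ be the gradient of $f_j$ at the resulting argument. Put $z^j=m+q^j$ and $b^j=w^j-z^j-\eta g^j$.

2. Broadcast these vectors. Put $B=\frac1N\sum_j\|b^j\|$ and $a=\min\{1,\sqrt\sigma/(2B)\}$.

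3. Update
$$x^j_+=\frac{Ax^j+a\eta z^j}{A+a\eta},\qquad w^j_+=w^j-a(\eta\bar g+q^j-\bar q),\qquad m_+=m-a\eta\bar g,\qquad A_+=A+a\eta .$$

The output is $\bar x$.

**Proof of Theorem 5(a).** *Consensus.* For agent $j$, item 1 is a local step on a ball of radius at most $\sigma^{3/2}$. Its center $(Ax^j+\eta m)/(A+\eta)$ is known to everyone. Agent $j$ takes this step at local time $j$, while all other agents evaluate their gradients at that center. The consensus error is therefore at most $\sigma^{3/2}$.

*One round.* Write stacked vectors in bold, with inner product $\frac1N\sum_j\langle x^j,y^j\rangle$. Let $J$ replace each block by the mean, and let $J^\perp=I-J$. Let $\mathbf x_*$ stack copies of $\theta_*$, and let $\mathbf g_*$ stack the gradients $\nabla f_j(\theta_*)$. Then $J\mathbf g_*=0$ and $\|\mathbf g_*\|\le1$. The function

$$\mathcal L(\mathbf x)=\frac1N\sum_jf_j(x^j)-f(\theta_*)-\langle\mathbf g_*,\mathbf x\rangle$$

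is convex and nonnegative, with $\mathcal L(\mathbf x_*)=0$ and $\mathcal L(0)\le1$.

Put $\tilde{\mathbf x}=(A\mathbf x+\eta\mathbf z)/(A+\eta)$ and $\Gamma=\langle\mathbf g-\mathbf g_*,\mathbf z-\mathbf x_*\rangle$. The gradient inequality at $\tilde{\mathbf x}$, applied to $\mathbf x$ and $\mathbf x_*$, gives $(A+\eta)\mathcal L(\tilde{\mathbf x})\le A\mathcal L(\mathbf x)+\eta\Gamma$. Since $A_+\mathbf x_+=(1-a)A\mathbf x+a(A+\eta)\tilde{\mathbf x}$, convexity yields

$$A_+\mathcal L(\mathbf x_+)\le A\mathcal L(\mathbf x)+a\eta\Gamma. \tag{7}$$

The updates preserve $\bar w=m$, and $\mathbf w_+=\mathbf w-a\mathbf e$ with $\mathbf e=\eta J\mathbf g+J^\perp\mathbf q$. By optimality in item 1, $b^j$ is a nonnegative multiple of $q^j$ and vanishes unless $\|q^j\|=\sqrt\sigma$. Hence $\langle\mathbf q,\mathbf b\rangle=\sqrt\sigma B$. Using $J^\perp\mathbf w=\mathbf q+\eta\mathbf g+\mathbf b$, we obtain

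$$\langle\mathbf e,\mathbf w-\mathbf x_*-\eta\mathbf g_*\rangle=\eta\Gamma+\|\mathbf q\|^2+\sqrt\sigma B,\qquad \mathbf e=(J^\perp-J)\mathbf q-J\mathbf b .$$

The second identity gives $\|\mathbf e\|^2\le2\|\mathbf q\|^2+2B^2$. Expanding the square and adding twice (7),

$$2A_+\mathcal L(\mathbf x_+)+\|\mathbf w_+-\mathbf x_*-\eta\mathbf g_*\|^2\le2A\mathcal L(\mathbf x)+\|\mathbf w-\mathbf x_*-\eta\mathbf g_*\|^2-2aB(\sqrt\sigma-aB). \tag{8}$$

The subtracted term is nonnegative, and equals $\sigma/2$ when $a<1$.

*Number of rounds.* Let $i$ count the rounds so far with $a<1$, and put

$$\Psi=2A\mathcal L(\mathbf x)+\|\mathbf w-\mathbf x_*-\eta\mathbf g_*\|^2+i\sigma/2 .$$

Initially $\Psi\le4$. By (8) and the triangle inequality, a round increases $\sqrt\Psi$ by at most $\eta_+-\eta$. Since $\eta<2$ throughout, $\sqrt\Psi\le4$. Thus $i\le32/\sigma$.

Every other round multiplies $\eta$ by $1+\sigma$. There are at most $1+2\sigma^{-1}\ln(1/\sigma)$ such rounds.

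*Optimality.* At termination $A\ge1/\sigma$, so $\mathcal L(\mathbf x)\le8\sigma$. The bound on $\Psi$ also gives $\|J^\perp\mathbf w\|\le6$ at all times. Indexing rounds by $k$, the updates give

$$AJ^\perp\mathbf x=\sum_k\eta_kJ^\perp(\mathbf w_k-\mathbf w_{k+1}). \tag{9}$$

Since $\eta_k$ increases, summation by parts bounds the norm of (9) by $12\eta$. Hence $\|J^\perp\mathbf x\|\le12\sigma$, and

$$f(\bar x)-f(\theta_*)\le\mathcal L(\mathbf x)+2\|J^\perp\mathbf x\|\le32\sigma. \qquad\square$$

**Proof of Theorem 5(b).** Run for at most $T=\lceil(60+2\ln(1/\sigma))/\sigma\rceil$ rounds. Using the shared randomness, draw $T+1$ independent batches of $n'$ agents, uniformly with replacement. In every round, all sampled agents perform item 1 in turn, with the whole network visiting their centers. Thus $Q=(T+1)n'$ suffices, and the consensus bound holds surely.

In round $k$, replace $\bar g$, $\bar q$ and $B$ by their averages over batch $k$. Estimate the output $\bar x$ from batch $T+1$.

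For the analysis, define the variables of every unsampled agent by the same recursion. For each fixed $j$, the quantities averaged in round $k$ depend only on earlier batches, so the estimates are conditionally unbiased. A round changes $m$ by at most $1$ and each $w^j$ by at most $3$, so all vectors have norm $O(T)$. Each estimate therefore has mean squared error $O(T^2/n')$.

Let $\iota=c_1T^{-2}$ for a small absolute constant $c_1$. By Markov's inequality and a union bound, some $n'=O(T^7)$ makes all estimation errors at most $\iota$ with probability at least $0.99$. Work on this event, on which $\|\bar w-m\|\le T\iota$.

Apply the proof of (a) to $\tilde w^j=w^j-\bar w+m$, whose mean is exactly $m$. The relations used there become

$$J^\perp\tilde{\mathbf w}=\mathbf q+\eta\mathbf g+\mathbf b+O(T\iota),\qquad\tilde{\mathbf w}_+=\tilde{\mathbf w}-a\mathbf e+O(\iota),$$

and $aB$ is within $\iota$ of its estimated value. Equations (7) and (9) remain exact. Since $\|\mathbf q\|,\|\mathbf e\|,aB=O(1)$ and $\|\tilde{\mathbf w}\|=O(T)$, inequality (8) and the bounds on its subtracted term acquire an additive error $O(T\iota)$.

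For small $c_1$, these errors sum to at most $1$ over $T$ rounds. Hence $\sqrt\Psi\le\sqrt5+2<5$ and $i\le50/\sigma$, so the algorithm terminates within $T$ rounds. The last part of the proof of (a) gives $f(\bar x)-f(\theta_*)=O(\sigma)$. Estimating $\bar x$ adds at most $\iota\le\sigma$. $\square$
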